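\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Towards an Elementary Theory of Adam:\\
A Short Proof of the Sufficient Condition for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam is a standard optimizer for deep neural networks, and whether it converges
depends on how its parameters are scheduled. Chen, Shen, Zou and Liu bounded its
expected gradient norm on smooth non-convex problems, assuming only a bounded
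second moment of the stochastic gradient and allowing all three parameters to vary
with time. Their proof goes through twelve lemmas, and the well-known simplified
analysis of D\'efossez et al.\ covers a narrower family of schedules. We give a
short, self-contained proof of the full theorem. One application of the
Cauchy--Schwarz inequality shows that the bias caused by the adaptive learning rate
is controlled by the Jensen gap $\sqrt{\E v}-\E\sqrt v$ of its denominator.
Momentum is then handled along each sample path, with no decorrelation at all. The
assumptions are unchanged, and the constants are never larger than the original
ones. As an application, we recover the linear speedup of mini-batch and
distributed Adam.
\end{abstract}

\section{Introduction}

Many learning tasks can be written as the stochastic optimization problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^d}\ f(x)=\E_{\xi\sim\mathbb P}\big[\widetilde f(x,\xi)\big],
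\end{equation}
in which $f$ is smooth, possibly non-convex, and accessed through unbiased
estimates $g_t$ of its gradient. Stochastic gradient descent moves along $-g_t$
with a prescribed learning rate. AdaGrad \citep{duchi}, RMSProp \citep{tieleman}
and Adam \citep{kingma} instead use the coordinate-wise update
\[
x_{t+1}=x_t-\alpha_t m_t/\sqrt{v_t},
\]
where $m_t$ and $v_t$ are moving averages of $g_t$ and $g_t^2$ with parameters
$\beta_t$ and $\theta_t$.

This iteration can diverge even on convex problems \citep{reddi}. Extending
\citet{zou}, \citet{chen} identified a large family of schedules for which it
converges. Their main theorem states that, for a uniformly random index
$\tau\le T$,
\begin{equation}\label{target}
\E\norm{\nabla f(x_\tau)}\le
\sqrt{\frac{C+C'\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}}{T\alpha_T}},
\end{equation}
with explicit constants $C$ and $C'$. Their sufficient condition for convergence,
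and their rates for AdaGrad with momentum, AdamNC and RMSProp, all follow from
this inequality.

A proof of \eqref{target} faces two difficulties. The denominator $\sqrt{v_t}$ is
correlated with $g_t$, so the normalized gradient is biased. In addition, $m_t$
contains old gradients, which are also correlated with $v_t$. The usual remedy is
to substitute a surrogate for $v_t$ in the whole update, expand the difference of
the reciprocal square roots, and absorb the resulting terms one at a time by
Young's inequality. We show that this computation can be omitted.

Our contributions are three-fold:
\begin{itemize}
\item[(1)] We bound the bias by an inequality that holds for an arbitrary pair of
random variables and is proved in one display (Lemma~\ref{lem:gap}). It is needed
only for the newest gradient.
\item[(2)] We treat momentum by deterministic inequalities and one telescoping sum.
Time-varying $\beta_t$ and $\theta_t$ enter the momentum estimates through a single
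number $\kappa$.
\item[(3)] We obtain \eqref{target} under the original assumptions, with constants
that are at most the original ones for every admissible schedule
(Theorem~\ref{thm:main} and Proposition~\ref{prop:constants}).
\end{itemize}

Section~\ref{sec:related} recalls the algorithm and reviews earlier proofs.
Section~\ref{sec:main} states the theorem, presents its lemmas and discusses its
consequences. Section~\ref{sec:batch} turns to mini-batch and distributed Adam. The
complete proof of the theorem is in Appendices~\ref{app:lemmas}
and~\ref{app:main}, and it relies on textbook inequalities only.

\section{Related work}\label{sec:related}

\subsection{Generic Adam}

We write $x_{t,k}$ for the $k$-th coordinate of $x_t$, and $\norm{\cdot}$ and
$\norm{\cdot}_1$ for the $\ell_2$ and $\ell_1$ norms. Products, quotients, roots,
absolute values and inequalities involving vectors are coordinate-wise.
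Algorithm~\ref{alg} is the method studied by \citet{chen}.

\begin{algorithm}[H]
\caption{\ Generic Adam}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} deterministic sequences $\{\alpha_t\}$, $\{\beta_t\}$,
$\{\theta_t\}$, a point $x_1\in\mathbb R^d$, and $\epsilon>0$.
\STATE Set $m_0=0$ and $v_0=(\epsilon,\dots,\epsilon)$.
\FOR{$t=1,2,\dots,T$}
\STATE Draw a stochastic gradient $g_t$ at $x_t$;
\STATE $v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2$;
\STATE $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$;
\STATE $x_{t+1}=x_t-\alpha_tm_t/\sqrt{v_t}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
RMSProp is the case $\beta_t=0$. As \citet{chen} observe, the bias correction of
\citet{kingma} only multiplies $\alpha_t$ by $\sqrt{1-\theta^t}/(1-\beta^t)$. This
factor is bounded above and away from zero, which restriction (R3) below permits.
\end{remark}

\subsection{Convergence Proofs for Adam}

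The analyses closest to ours fall into four groups.

\smallskip\noindent
{\bf (P1) Expanding around one surrogate.}
For scalar AdaGrad, \citet{ward} replaced the denominator by a quantity known
before $g_t$ is drawn, bounded the accumulated error by a logarithm, and concluded
by H\"older's inequality. \citet{zou} and \citet{chen} carried this plan over to
Generic Adam. They subtract from each normalized update $\beta_t/\sqrt{\theta_t}$
times the previous one and expand the difference, momentum included, around the
surrogate. Two composite remainders are estimated separately, and the resulting
recursion is unrolled.

\smallskip\noindent
{\bf (P2) Using one surrogate for each lag.}
\citet{defossez} gave the simplest earlier proof of a bound of this type that we
know. Without momentum, they split the bias into two terms and apply a differently
tuned Young inequality to each. With momentum, they repeat this for every past
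gradient in $m_t$, using a surrogate that depends on its age. Their theorems take
constant parameters $\beta<\theta$, almost surely bounded gradients and, with
momentum, a non-uniform index $\tau$. They also sketch how to relax the gradient
bound.

\smallskip\noindent
{\bf (P3) Passing to an auxiliary iterate.}
Heavy-ball methods are often analyzed at an extrapolated point
\citep{ghadimi,liu}, or by a Lyapunov function that contains the inner product of
gradient and velocity \citep{gadat}. \citet{wang} analyze Adam with constant
parameters at the point $(x_t-\rho x_{t-1})/(1-\rho)$, where
$\rho=\beta/\sqrt\theta$. Auxiliary iterates are also used, with $\theta=1-1/T$, by
\citet{li} for RMSProp with momentum and by \citet{jin} for Adam under generalized
smoothness. These three works allow unbounded gradients, which we do not, but they
do not treat the time-varying schedules of \eqref{target}.

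\smallskip\noindent
{\bf (P4) Viewing Adam as sign descent.}
\citet{peng} simplify the analysis by separating the sign of $m_t$ from the size of
the normalized update. Their rates require $1-\beta$ to be of order $T^{-1/2}$ and
depend on a positive lower bound for that size or its mean.

\smallskip
Our proof borrows from (P1)--(P3). The surrogate $\E_tv_t$ and the subtraction with
factor $\beta_t/\sqrt{\theta_t}$ come from \citet{zou} and \citet{chen}. The
logarithmic bound and the final H\"older step go back to \citet{ward}, and we
telescope the logarithm as \citet{defossez} do. Our potential $\Phi_t$ is the
first-order expansion of $f$ at a time-varying version of the point of
\citet{wang}. Its weights are, up to scaling, those that appear when the recursion
of (P1) is unrolled and summed. The simplification comes from
Lemma~\ref{lem:gap}, which replaces the expansion around the surrogate, and from
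keeping the surrogate out of the momentum term.

\section{A Short Proof of the Sufficient Condition for Adam}\label{sec:main}

Let $\E_t$ denote expectation conditional on $g_1,\dots,g_{t-1}$. We adopt the
assumptions of \citet{chen} on problem~\eqref{problem}:
\begin{description}
\item[(A1)] $f^*=\inf_xf(x)>-\infty$;
\item[(A2)] $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ for all $x,y$;
\item[(A3)] $\E_tg_t=\nabla f(x_t)$;
\item[(A4)] $\E_t\norm{g_t}^2\le G^2$.\footnote{\citet{chen} print (A4) as
$\E\norm{g_t}^2\le G$. Their proof and their constants use the conditional bound
with $G^2$, as stated here.}
\end{description}
We also adopt their restrictions on the parameters:
\begin{description}
\item[(R1)] $0\le\beta_t\le\beta<1$;
\item[(R2)] $\theta_t\in(0,1)$ is non-decreasing, and
$\theta:=\lim_t\theta_t>\beta^2$;
\item[(R3)] $\chi_t:=\alpha_t/\sqrt{1-\theta_t}$ satisfies
$a_t\le\chi_t\le C_0a_t$ for some positive non-increasing sequence $\{a_t\}$ and
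some constant $C_0\ge1$.
\end{description}
The length of the memory created by momentum is measured by
\begin{equation}\label{kappa}
\kappa:=\sum_{n=0}^\infty q_n,\qquad\text{where}\quad
q_0=1,\quad q_n=\frac{\beta^n}{\sqrt{\theta_1\cdots\theta_n}}.
\end{equation}
The series converges by (R2) and the ratio test.

\begin{theorem}\label{thm:main}
Run Generic Adam under (A1)--(A4) and (R1)--(R3). Let $T\ge1$, and let $\tau$ be
uniform on $\{1,\dots,T\}$ and independent of the run. Then
\[
\big(\E\norm{\nabla f(x_\tau)}\big)^2
\le\big(\E\norm{\nabla f(x_\tau)}^{4/3}\big)^{3/2}
\le\frac{C+C'\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}}{T\alpha_T},
\]
where, with $K=C_0\kappa^2(G+C_0\kappa\chi_1L)$,
\[
C=\frac{2C_0\sqrt{G^2+\epsilon d}}{1-\beta}
\Big[f(x_1)-f^*+Kd\chi_1\log\Big(1+\frac{G^2}{\epsilon d}\Big)\Big],
\qquad
C'=\frac{2C_0Kd\sqrt{G^2+\epsilon d}}{(1-\beta)\theta_1}.
\]
\end{theorem}

The main theorem of \citet{chen} is \eqref{target} with these same formulas for $C$
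and $C'$, except that $C_0C_3$ stands in place of $K$. To define $C_3$, they choose
$\theta'\in(\beta^2,\theta)$, or $\theta'=\theta$ if $\theta_t$ is constant, and set
$\gamma=\beta^2/\theta'$, $C_1=\prod_{j\ge1}\min\{1,\theta_j/\theta'\}$ and
\[
C_3=\frac{C_0}{\sqrt{C_1}(1-\sqrt\gamma)}
\bigg[\frac{C_0^2\chi_1L}{C_1(1-\sqrt\gamma)^2}
+2\Big(\frac{\beta/(1-\beta)}{\sqrt{C_1(1-\gamma)\theta_1}}+1\Big)^2G\bigg].
\]

\begin{proposition}\label{prop:constants}
For every such $\theta'$ we have $K\le C_3\le C_0C_3$. Hence
Theorem~\ref{thm:main} implies the main theorem of \citet{chen} with its original
constants.
\end{proposition}

\begin{remark}
We make two comments on the constants.\\
{\bf (i)} The quantities $\theta'$, $\gamma$ and $C_1$ serve only for this
comparison. They do not occur in the proof of Theorem~\ref{thm:main}.\\
{\bf (ii)} If $\theta_1\ge\beta$, then $\kappa\le1/(1-\sqrt\beta)\le2/(1-\beta)$.
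The coefficient of $G$ in $K$ is then at most $4C_0(1-\beta)^{-2}$, whereas in
$C_3$ it is at least $C_0\beta^2(1-\beta)^{-4}$. In their narrower setting,
\citet{defossez} obtain a still better dependence on $1-\beta$, which we do not
reproduce.
\end{remark}

\subsection{Proof Sketch of Theorem \ref{thm:main}}\label{sec:sketch}

We state here the four lemmas behind the theorem. Write
\[
h_t=\nabla f(x_t),\qquad u_t=\frac{g_t}{\sqrt{v_t}},\qquad
z_t=\frac{m_t}{\sqrt{v_t}},\qquad b_t=\sqrt{1-\theta_t},\qquad
\rho_t=\frac{\beta_t}{\sqrt{\theta_t}},
\]
so that $x_{t+1}=x_t-\alpha_tz_t$. Progress is measured by
$Q_t=\sum_{k=1}^dh_{t,k}^2/\sqrt{\hat v_{t,k}}$, where $\hat v_t=\E_tv_t$.

The first lemma bounds the bias caused by a random denominator. It assumes nothing
about how the denominator depends on the numerator.

\begin{lemma}\label{lem:gap}
Let $g$ and $v>0$ be real random variables and let $u=g/\sqrt v$. Suppose that
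$\hat v=\E v$ and $\E u^2$ are finite, and put $h=\E g$. Then
\[
h\,\E u\ \ge\ \frac{h^2}{2\sqrt{\hat v}}-\big(\sqrt{\hat v}-\E\sqrt v\big)\,\E u^2 .
\]
\end{lemma}

For Adam, the conditional Jensen gap $\sqrt{\hat v_t}-\E_t\sqrt{v_t}$ is at most
$b_tG$. Moreover, on every sample path $z_t-\rho_tz_{t-1}$ differs from
$(1-\beta_t)u_t$ by at most $(\kappa-1)b_tu_t^2$. This error is already quadratic in
$u_t$, so it needs no decorrelation. Together these facts give the one-step
estimate.

\begin{lemma}\label{lem:step}
For every $t\ge1$,
\[
\E_t\ip{h_t}{z_t-\rho_tz_{t-1}}\ \ge\
\frac{1-\beta}{2}\,Q_t-\kappa G\,b_t\,\E_t\norm{u_t}^2 .
\]
\end{lemma}

Next we choose weights under which the inner products on the left add up to the
decrease of $f$, apart from a second-order error. They are defined backwards in
time by
\begin{equation}\label{weights}
w_{T+1}=0,\qquad w_t=\alpha_t+\rho_{t+1}w_{t+1}.
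\end{equation}

\begin{lemma}\label{lem:path}
On every sample path,
\[
\sum_{t=1}^Tw_t\ip{h_t}{z_t-\rho_tz_{t-1}}\ \le\
f(x_1)-f^*+C_0\kappa^2\chi_1L\sum_{t=1}^Tw_tb_t\norm{u_t}^2 .
\]
\end{lemma}

The errors in the last two lemmas have the same form. Since $w_t$ is of order
$a_tb_t$, one logarithmic bound controls both.

\begin{lemma}\label{lem:log}
We have
\[
\sum_{t=1}^Ta_tb_t^2\,\E\norm{u_t}^2\ \le\
d\chi_1\log\Big(1+\frac{G^2}{\epsilon d}\Big)
+\frac d{\theta_1}\sum_{t=1}^T\alpha_tb_t .
\]
\end{lemma}

Lemmas~\ref{lem:step}--\ref{lem:log} bound $\E Q_\tau$, and H\"older's inequality
converts this bound into Theorem~\ref{thm:main}.

\subsection{Discussion of Theorem \ref{thm:main}}

The sufficient condition and the rates of \citet{chen} are direct consequences.

\begin{corollary}[Sufficient condition]\label{cor:sc}
Assume (A1)--(A4), (R1) and (R3), and let $\theta_t\in(0,1)$ be non-decreasing. If
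$\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}=o(T\alpha_T)$, then
$\E\norm{\nabla f(x_\tau)}\to0$ as $T\to\infty$.
\end{corollary}

\begin{corollary}\label{cor:rate}
Assume (A1)--(A4) and (R1). Take $\alpha_t=\eta t^{-s}$ and
$\theta_t=1-\lambda\max\{t,t_0\}^{-r}$, where $\eta>0$, $t_0\ge1$,
$0<\lambda<t_0^r$ and $0<r\le2s<2$. Then
\[
\E\norm{\nabla f(x_\tau)}=
\begin{cases}
\mathcal O(T^{-r/4}), & s+r/2<1,\\
\mathcal O(T^{-(1-s)/2}\sqrt{\log T}), & s+r/2=1,\\
\mathcal O(T^{-(1-s)/2}), & s+r/2>1.
\end{cases}
\]
\end{corollary}

\noindent{\bf Comparison with earlier proofs.}
Table~\ref{tab} lists the steps that have been removed. The argument is shorter even
for RMSProp. In that case $\rho_t=0$ and $\kappa=1$, and Lemma~\ref{lem:step}
becomes the descent-direction lemma of \citet{defossez}, in our normalization and
with half the error constant.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.3cm}|p{3.8cm}|p{3.8cm}|p{3.8cm}}
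 & \citet{chen} & \citet{defossez} & This paper\\ \hline
Schedules & (R1)--(R3) & constant $\beta<\theta$ & (R1)--(R3)\\ \hline
Bias of the newest gradient & expansion, two remainders, two Young inequalities
 & expansion, two remainders, two Young inequalities
 & one Cauchy--Schwarz inequality\\ \hline
Old gradients & carried through the expansion & one surrogate for each lag
 & pathwise bound, no surrogate\\ \hline
Summation & recursion unrolled, then Abel summation
 & double sum over times and lags & telescoping potentials\\
\end{tabular}
\caption{How the three proofs treat each difficulty.}\label{tab}
\end{table}

\section{Application to Mini-Batch and Distributed Adam}\label{sec:batch}

Suppose now that $g_t$ averages $B$ conditionally independent stochastic gradients,
each satisfying (A3) and (A4) and having variance at most $\sigma^2$. They may be
computed on one machine or by $B$ workers attached to a parameter server. In both
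cases the iterates are those of Algorithm~\ref{alg}, and
\begin{description}
\item[(A5)] $\E_t\norm{g_t-\nabla f(x_t)}^2\le\sigma^2/B$.
\end{description}
Combining our lemmas with the self-bounding argument of \citet{chen} recovers their
linear speedup.

\begin{corollary}\label{cor:batch}
Assume (A1)--(A5) and (R1). Fix $\alpha,\lambda>0$ and $\theta_*\in(\beta^2,1)$.
Take $\epsilon=1/(Bd)$, $\alpha_t=\alpha/\sqrt T$ and
$\theta_t=1-\lambda/T\ge\theta_*$. If $T\ge d^2B$, then
\[
\E\norm{\nabla f(x_\tau)}=\mathcal O\big(\sqrt d\,(BT)^{-1/4}\big),
\]
with a constant depending only on $\alpha,\lambda,\beta,\theta_*,\sigma,G,L$ and
$f(x_1)-f^*$.
\end{corollary}

\begin{remark}
For small $\varepsilon$, an expected gradient norm of $\varepsilon$ is thus reached
in $\mathcal O(d^2\varepsilon^{-4}/B)$ iterations. \citet{chen} also state a
mini-batch bound for $T<d^2B$, where its term $d/\sqrt T$ exceeds the term that
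improves with $B$. We do not treat that range.
\end{remark}

\section{Conclusions}

We have given a short proof of the convergence bound for Generic Adam with
time-varying parameters, under its original assumptions and with no loss in the
constants. Only the newest gradient has to be decorrelated from the learning rate,
and the cost of doing so is the Jensen gap of the square root. The rest of the
momentum is controlled path by path.

\appendix

\section{Key Lemmas to Prove Theorem \ref{thm:main}}\label{app:lemmas}

\paragraph{Notations and basic facts.}
We keep the notation of Section~\ref{sec:sketch} and put
$H=\sqrt{G^2+\epsilon d}$. By (A3) and (A4), $\norm{h_t}\le G$, and by induction
$\E\norm{\hat v_t}_1=\E\norm{v_t}_1\le H^2$. Dividing the updates of $v_t$ and $m_t$
by $v_t$ and $\sqrt{v_t}$, respectively, gives
\begin{equation}\label{rec}
1-b_t^2u_t^2=\frac{\theta_tv_{t-1}}{v_t}>0,\qquad
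z_t=\rho_t\sqrt{1-b_t^2u_t^2}\;z_{t-1}+(1-\beta_t)u_t .
\end{equation}
For $i\le t$ let $P_{t,i}=\rho_{i+1}\cdots\rho_t$, with $P_{t,t}=1$. By (R1) and
(R2), $P_{t,i}\le q_{t-i}$, so the sum of $P_{t,i}$ over either index is at most
$\kappa$. Since $z_0=0$, the recursions \eqref{rec} and \eqref{weights} give
\begin{equation}\label{unroll}
|z_t|\le\sum_{i=1}^tP_{t,i}|u_i|,\qquad w_i=\sum_{t=i}^TP_{t,i}\,\alpha_t .
\end{equation}
The sequences $a_t$ and $b_t$ are non-increasing, and
$a_tb_t\le\alpha_t\le C_0a_tb_t$ by (R3). Hence
\begin{equation}\label{wbound}
\alpha_T/C_0\le\alpha_t\le w_t\le C_0\kappa\,a_tb_t\qquad(1\le t\le T).
\end{equation}
All expectations below are finite: for fixed $t$, the vectors $h_t,u_t,z_t$ are
bounded, and $v_t$ is integrable and at least $\epsilon\theta_1\cdots\theta_t$.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Since $h=\E[\sqrt v\,u]$, the Cauchy--Schwarz inequality gives
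\[
\big(h-\sqrt{\hat v}\,\E u\big)^2
=\big(\E[(\sqrt v-\sqrt{\hat v})u]\big)^2
\le\E\big[(\sqrt v-\sqrt{\hat v})^2\big]\,\E u^2
=2\sqrt{\hat v}\,\big(\sqrt{\hat v}-\E\sqrt v\big)\,\E u^2 .
\]
The left side is at least $h^2-2\sqrt{\hat v}\,h\,\E u$. Divide by
$2\sqrt{\hat v}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
All inequalities here are coordinate-wise. By (A4),
$\sqrt{\hat v_t}\le\sqrt{\theta_tv_{t-1}}+b_tG\le\E_t\sqrt{v_t}+b_tG$. So
Lemma~\ref{lem:gap}, applied under $\E_t$, yields
\begin{equation}\label{fresh}
\E_t[h_tu_t]\ge\frac{h_t^2}{2\sqrt{\hat v_t}}-Gb_t\,\E_tu_t^2 .
\end{equation}
By \eqref{rec}, $|u_i|\le1/b_i\le1/b_t$ for $i\le t$. Thus \eqref{unroll} gives
$\rho_t|z_{t-1}|\le\sum_{i<t}P_{t,i}/b_t\le(\kappa-1)/b_t$. Using \eqref{rec},
$|h_t|\le G$, and $0\le1-\sqrt{1-y}\le y$ for $y\in[0,1]$, we get
\begin{align*}
h_t(z_t-\rho_tz_{t-1})
&=(1-\beta_t)h_tu_t-\Big(1-\sqrt{1-b_t^2u_t^2}\Big)h_t\,\rho_tz_{t-1}\\
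&\ge(1-\beta_t)h_tu_t-(\kappa-1)Gb_tu_t^2 .
\end{align*}
Take $\E_t$, insert \eqref{fresh}, use $1-\beta\le1-\beta_t\le1$, and sum over the
coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $\Phi_t=f(x_t)-\rho_tw_t\ip{h_t}{z_{t-1}}$, so that $\Phi_1=f(x_1)$ and
$\Phi_{T+1}=f(x_{T+1})\ge f^*$. Since $x_{t+1}=x_t-\alpha_tz_t$, assumption (A2)
gives
\[
f(x_{t+1})\le f(x_t)-\alpha_t\ip{h_t}{z_t}+L\alpha_t^2\norm{z_t}^2,\qquad
-\ip{h_{t+1}}{z_t}\le-\ip{h_t}{z_t}+L\alpha_t\norm{z_t}^2 .
\]
Multiply the second inequality by $\rho_{t+1}w_{t+1}=w_t-\alpha_t\ge0$ and add it to
the first:
\begin{equation}\label{telescope}
\Phi_{t+1}\le\Phi_t-w_t\ip{h_t}{z_t-\rho_tz_{t-1}}+L\alpha_tw_t\norm{z_t}^2 .
\end{equation}
By \eqref{unroll} and Cauchy--Schwarz,
$\norm{z_t}^2\le\kappa\sum_{i\le t}P_{t,i}\norm{u_i}^2$. By \eqref{wbound} and
$a_t\le\chi_1$, we have $w_t\le C_0\kappa\chi_1b_i$ for $i\le t$. Therefore
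\[
\sum_{t=1}^T\alpha_tw_t\norm{z_t}^2
\le C_0\kappa^2\chi_1\sum_{i=1}^Tb_i\norm{u_i}^2\sum_{t=i}^TP_{t,i}\,\alpha_t
=C_0\kappa^2\chi_1\sum_{i=1}^Tw_ib_i\norm{u_i}^2 .
\]
Summing \eqref{telescope} over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:log}]
Let $\psi_t=\sum_{k=1}^d\E\log\frac{H^2}{d\,v_{t,k}}$. Then
$\psi_0=d\log(1+\frac{G^2}{\epsilon d})$, and Jensen's inequality gives
$\psi_t\ge d\log(H^2/\E\norm{v_t}_1)\ge0$. By \eqref{rec} and $1-y\le\log(1/y)$, we
have $b_t^2u_t^2\le\log(v_t/v_{t-1})+\log(1/\theta_t)$. Since
$\log(1/\theta_t)\le1/\theta_t-1\le b_t^2/\theta_1$, it follows that
\begin{equation}\label{logstep}
b_t^2\,\E\norm{u_t}^2\le\psi_{t-1}-\psi_t+db_t^2/\theta_1 .
\end{equation}
Multiply by $a_t$ and sum. The terms
$a_t(\psi_{t-1}-\psi_t)\le a_t\psi_{t-1}-a_{t+1}\psi_t$ add up to at most
$a_1\psi_0\le\chi_1\psi_0$, and $a_tb_t^2\le\alpha_tb_t$.
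\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Take expectations in Lemma~\ref{lem:path} and apply Lemma~\ref{lem:step} to each
term on the left. As the weights are deterministic and positive,
\[
\frac{1-\beta}2\sum_{t=1}^Tw_t\,\E Q_t\le
f(x_1)-f^*+\kappa(G+C_0\kappa\chi_1L)\sum_{t=1}^Tw_tb_t\,\E\norm{u_t}^2 .
\]
Bounding $w_t$ on both sides by \eqref{wbound} gives
\begin{equation}\label{key}
\frac{(1-\beta)T\alpha_T}{2C_0}\,\E Q_\tau\le
f(x_1)-f^*+K\sum_{t=1}^Ta_tb_t^2\,\E\norm{u_t}^2 .
\end{equation}
By the definition of $Q_t$, we have $\norm{h_t}^2\le Q_t\norm{\hat v_t}_1^{1/2}$.
Jensen's inequality and H\"older's inequality with exponents $3/2$ and $3$ then give
\[
\big(\E\norm{h_\tau}\big)^2\le\big(\E\norm{h_\tau}^{4/3}\big)^{3/2}
\le\big(\E\big[Q_\tau^{2/3}\norm{\hat v_\tau}_1^{1/3}\big]\big)^{3/2}
\le\E Q_\tau\,\big(\E\norm{\hat v_\tau}_1\big)^{1/2}\le H\,\E Q_\tau .
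\]
By \eqref{key} and Lemma~\ref{lem:log},
$H\,\E Q_\tau\le(C+C'\sum_{t=1}^T\alpha_tb_t)/(T\alpha_T)$.
\end{proof}

\section{Proof of Proposition \ref{prop:constants}}

\begin{proof}
Put
\[
\bar\kappa=\frac1{\sqrt{C_1}(1-\sqrt\gamma)},\qquad
R=\frac{q_1}{(1-\beta)\sqrt{C_1(1-\gamma)}} .
\]
The two constants to be compared are
\[
K=C_0\kappa\big[C_0\chi_1L\kappa^2+\kappa G\big],\qquad
C_3=C_0\bar\kappa\big[C_0^2\chi_1L\bar\kappa^2+2(1+R)^2G\big].
\]
As $C_0\ge1$, it suffices to show $\kappa\le\bar\kappa$ and $\kappa\le2(1+R)^2$.
From $\theta_1\cdots\theta_n\ge C_1(\theta')^n$ we get
$q_n\le\gamma^{n/2}/\sqrt{C_1}$, which proves the first bound. For the second, note
that $q_{n+2}\le q_1^2q_n$ by (R2), and that $\bar\kappa\le2/(C_1(1-\gamma))$
because $C_1\le1$. Hence
\[
\kappa\le1+q_1+q_1^2\bar\kappa\le1+R+2R^2\le2(1+R)^2 .\qedhere
\]
\end{proof}

\section{Proofs of Corollaries \ref{cor:sc} and \ref{cor:rate}}

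\begin{proof}[Proof of Corollary \ref{cor:sc}]
By (R3) and the monotonicity of $b_t$, the sum $\sum_{t\le T}\alpha_tb_t$ is at least
$T\alpha_Tb_T/C_0$. The hypothesis therefore forces $\theta_t\to1$, so (R2) holds.
The sum is also at least $\alpha_1b_1>0$, so $T\alpha_T\to\infty$. Both terms of the
bound in Theorem~\ref{thm:main} thus tend to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Here $\theta_t$ is non-decreasing with limit $1$, and $\chi_t$ is non-increasing
because $r\le2s$. Theorem~\ref{thm:main} bounds $(\E\norm{\nabla f(x_\tau)})^2$ by
$\mathcal O(T^{s-1}\sum_{t\le T}t^{-s-r/2})$. In the three cases the sum is
$\mathcal O(T^{1-s-r/2})$, $\mathcal O(\log T)$ and $\mathcal O(1)$, respectively.
\end{proof}

\section{Proof of Corollary \ref{cor:batch}}

\begin{proof}
Let $\lesssim$ hide constants of the kind allowed in the statement. We may take
$C_0=1$ and $a_t=\chi_1=\alpha/\sqrt\lambda$. Also
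$\kappa\le(1-\beta/\sqrt{\theta_*})^{-1}$, so $K\lesssim1$. Define $X,Y\ge0$ and $y$
by
\[
X^2=\frac1T\sum_{t=1}^T\norm{h_t}^2,\qquad
Y^2=\frac1B+\frac\lambda T\sum_{t=1}^T\big(\norm{g_t}^2+\E_t\norm{g_t}^2\big),
\qquad y=\sqrt B\,\E X .
\]
For $t\le T$, both $\norm{v_t}_1$ and $\norm{\hat v_t}_1$ are at most $Y^2$. By (A5),
\[
Y^2\le3\lambda X^2+\frac{1+\lambda\sigma^2}B
+\frac{2\lambda}T\sum_{t=1}^T\norm{g_t-h_t}^2 ,
\]
and the last term has mean at most $2\lambda\sigma^2/B$. Taking square roots term by
term and then expectations gives $\sqrt B\,\E Y\lesssim1+y$. By Jensen's inequality,
\[
\psi_0-\psi_T=\sum_{k=1}^d\E\log\frac{v_{T,k}}\epsilon
\le d\,\E\log(BY^2)\le2d\log\big(\sqrt B\,\E Y\big)\lesssim d\sqrt{1+y}.
\]
Summing \eqref{logstep} and inserting the result in \eqref{key} now yields
$\E Q_\tau\lesssim d\sqrt{(1+y)/T}$. Since $X^2\le Y\cdot\frac1T\sum_tQ_t$, the
Cauchy--Schwarz inequality gives
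\[
y^2\le B\,\E Y\,\E Q_\tau\lesssim\mu\,(1+y)^{3/2},\qquad
\mu:=d\sqrt{B/T}\le1 .
\]
This forces $y\lesssim1$, and then $y\lesssim\sqrt\mu$. Finally,
$\E\norm{h_\tau}\le\E X=y/\sqrt B\lesssim\sqrt d\,(BT)^{-1/4}$.
\end{proof}

\end{document}
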